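\documentclass{article}

\usepackage[numbers,sort]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{The sharp threshold for global convergence of orthogonalization by Gromov-Wasserstein type feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how strong the feedback in the orthogonalization method of Ryner and Karlsson may be before global convergence is lost. The method repeatedly reweights a Markov kernel $q$ by the diffusion distance of the current iterate, and its convergence theory has so far required the feedback parameter $c$ to be below an unspecified constant. For reversible priors on $N$ points with entries of order $1/N$ and stationary distribution $\pi$, we show that the threshold for global convergence to a unique fixed point is
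\[
\min_x \pi(x)q(x,x)\Big(\log\frac1{q(x,x)}+\log\log N+1+\log 3\Big)+o(N^{-2}).
\]
Just above it there is a second fixed point, in which one data point forms its own cluster. For every prior, on finite and continuous spaces, we prove linear convergence in an explicit range of $c$ that does not depend on the number of points, from a basin whose radius is optimal up to an additive constant. On an interval, uniqueness outside this basin can fail for every $c>0$. Finally, we show that on finite sets the doubly stochastic version converges for every $c$ and every start when the prior is positive semidefinite.
\end{abstract}

\section{Introduction}

Many clustering methods represent a data set by a random walk and read off the clusters from its geometry, as in spectral clustering \cite{ng} and diffusion maps \cite{coifman}. The geometry can be sharpened by feeding it back into the construction of the walk. Iterated diffusion maps \cite{berry} and diffusion condensation \cite{huguet} do this by repeatedly re-embedding or moving the data. Ryner and Karlsson \cite{rk} instead keep a prior kernel $q$ fixed, and damp each of its transitions by the factor $\exp(-cL_p)$, where $L_p$ is the squared diffusion distance of the current kernel $p$.

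The main result of \cite{rk} states that for each prior there is some $c>0$ for which this iteration converges globally to a unique fixed point. No value of $c$ is given, and dependence on the starting point is reported for large $c$. Since $c$ sets the resolution of the method, one would like to know where the guarantee ends, and what remains true beyond that point.

In this paper we answer the first question, and give convergence results that hold far beyond the threshold. The obstruction to global convergence turns out to be a single point that detaches from the rest of the data.

\subsection{Our contribution}
We prove the following.
\begin{itemize}[noitemsep, topsep=0pt]
\item For reversible priors with entries of order $1/N$, we find the threshold for global convergence up to an error $o(N^{-2})$ (Theorem~\ref{thm:main}). For Gaussian priors with an arbitrary bandwidth and large minimal degree, we find it up to a factor $2+o(1)$, and both ends of this range occur (Theorem~\ref{thm:gauss}).
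\item For every prior we give an explicit range of $c$, independent of $N$, together with a basin of attraction and the rate $2^{-n}$ (Theorem~\ref{thm:basin}). The basin contains the natural start $p_0=q$, and its radius cannot be increased by $3$.
\item On $[0,1]$ the constant prior has uncountably many fixed points for every $c>0$. The uniqueness statement of \cite{rk} therefore needs a restriction on continuous spaces (Section~\ref{sec:interval}).
\item For the doubly stochastic version on a finite set with a positive semidefinite prior, convergence requires no assumption on $c$ (Theorem~\ref{thm:ds}).
\end{itemize}

\section{Background}

This section fixes the notation and describes the closest earlier work.

\subsection{Markov kernels and diffusion distances}

Let $X$ be a space with a finite nonzero measure. A finite set $X$ always has $N\ge2$ points and carries the counting measure. Let $E$ be the set of measurable kernels $p:X^2\to(0,\infty)$ that are bounded, bounded away from zero, and satisfy $\int p(x,y)\,dy=1$ for all $x$. The bounds may depend on $p$. We write $\|\cdot\|$ for the supremum norm.

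By Doeblin's theorem each $p\in E$ has a unique stationary density $\pi_p$. The squared diffusion distance \cite{coifman} and the squared norm of a row are
\[
L_p(x,y)=\int\frac{(p(x,w)-p(y,w))^2}{\pi_p(w)}\,dw,\qquad
G_p(x)=\int\frac{p(x,w)^2}{\pi_p(w)}\,dw .
\]
We also use the ratios
\[
\rho_p=\sup_{x,w}\frac{p(x,w)}{\pi_p(w)},\qquad
\kappa_p=\sup_{x,x',w}\frac{p(x,w)}{p(x',w)} .
\]
Since $\pi_p$ is an average of the rows of $p$, we have $1\le\rho_p\le\kappa_p$ and $p(x,w)\ge\pi_p(w)/\kappa_p$. Since the rows are nonnegative,
\begin{equation}\label{eq:LG}
L_p(x,y)\le G_p(x)+G_p(y),\qquad G_p(x)\le\sup_w\frac{p(x,w)}{\pi_p(w)}\le\rho_p .
\end{equation}
On a finite set, stationarity gives $\pi_p(x)p(x,w)\le\pi_p(w)$, and hence
\begin{equation}\label{eq:Gpi}
G_p(x)\le 1/\pi_p(x).
\end{equation}

Throughout, $q\in E$ is the prior, and $\pi,\rho,\kappa$ stand for $\pi_q,\rho_q,\kappa_q$. The prior is \emph{reversible} if $K(x,y)=\pi(x)q(x,y)$ is symmetric. This holds whenever $q$ is the row normalization of a symmetric kernel, and in particular for the diffusion map kernels of \cite{coifman}.

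\subsection{The orthogonalization iteration}

For $c>0$ (denoted $c_2$ in \cite{rk}) the method is
\begin{equation}\label{eq:iter}
p_{n+1}=f(p_n),\qquad
f(p)(x,y)=\frac{q(x,y)e^{-cL_p(x,y)}}{\int q(x,w)e^{-cL_p(x,w)}\,dw}.
\end{equation}
We call it \emph{globally convergent} if the sequences started at all $p_0\in E$ converge to one and the same fixed point. The \emph{threshold} $c_*(q)$ is the infimum of those $c>0$ for which this fails.

The analysis in \cite[Theorems 3.1--3.3]{rk} consists of a priori bounds, a bound on the derivative of $f$, and a Cauchy sequence argument. Section~\ref{sec:local} follows that plan, but uses the exponent $cL_p$ as the variable and keeps track of the constants. The perturbation series used there for $\pi_p$ is classical; see \cite{thiede} for entrywise perturbation bounds. The threshold itself requires different arguments. We are not aware of any work after \cite{rk} on the convergence of \eqref{eq:iter}.

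\subsection{Descent methods for Gromov-Wasserstein problems}

The usual solver for entropic Gromov-Wasserstein problems also alternates exponential reweighting and normalization. Houry, Feydy and Vialard \cite{houry} show that it is a descent method at every regularization level when the costs are conditionally of negative type. Marks, Rioux and Passeggeri \cite{marks} treat general costs by averaging the steps. These results concern a quadratic objective, whereas the doubly stochastic version of \eqref{eq:iter} has a cubic one. In Section~\ref{sec:ds} we use the same principle as \cite{houry}, known as the concave-convex procedure \cite{yuille}, followed by the standard \L ojasiewicz argument \cite{loj,absil}. Our addition there is that the iteration enters, and remains in, a cone on which the cubic term is concave.

\section{Main approach}

We first rewrite the iteration in terms of its exponent and find a region where it contracts. We then construct a competing fixed point. Finally we show that, until this fixed point appears, every sequence is driven into the region of contraction.

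\subsection{An explicit region of contraction}\label{sec:local}

Let $U$ be the set of bounded, measurable, symmetric functions $u:X^2\to[0,\infty)$ that vanish on the diagonal, and let $U_r=\{u\in U:\|u\|\le r\}$. Each $U_r$ is convex and complete. Define
\[
D_u(x)=\int q(x,y)e^{-u(x,y)}dy,\qquad
P_u(x,y)=\frac{q(x,y)e^{-u(x,y)}}{D_u(x)},\qquad T(u)=cL_{P_u}.
\]
With $u_n=cL_{p_n}$, the iteration becomes $p_{n+1}=P_{u_n}$ and $u_{n+1}=T(u_n)$. The maps $p\mapsto cL_p$ and $u\mapsto P_u$ are mutually inverse bijections between the fixed points of $f$ and those of $T$.

For a reversible prior, put
\[
W=Ke^{-u},\qquad d(x)=\int W(x,y)\,dy=\pi(x)D_u(x),\qquad Z=\int d(x)\,dx\le1 .
\]
As $W$ is symmetric, the kernel $p=P_u$ satisfies
\begin{equation}\label{eq:rev}
p(x,y)=\frac{W(x,y)}{d(x)},\qquad \pi_p=\frac dZ,\qquad
\frac{p(x,y)}{\pi_p(y)}=\frac{Z\,W(x,y)}{d(x)d(y)} .
\end{equation}
To treat all priors at once, let
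\[
(R,c_0)=\begin{cases}\big(\rho,\ 1/(40\rho)\big)&\text{if $q$ is reversible},\\
\big(\kappa,\ 1/(70\kappa^3)\big)&\text{otherwise}.\end{cases}
\]

\begin{theorem}\label{thm:lip}
For every $u\in U$ we have $\|T(u)\|\le2cR\,e^{2\|u\|}$. On $U_{1/10}$ the map $T$ is Lipschitz with constant $c/(2c_0)$.
\end{theorem}

\begin{proof}
Let $u\in U_r$ and $p=P_u$. Then $e^{-r}\le D_u\le1$, so $e^{-r}q\le p\le e^rq$ and $\rho_p\le\kappa_p\le\kappa e^{2r}$. In the reversible case \eqref{eq:rev} gives $\rho_p\le\rho e^{2r}$. The first claim now follows from \eqref{eq:LG}.

For the second claim, let a dot denote differentiation along a segment in $U_{1/10}$ with direction $v$, where $\|v\|=1$. Then
\[
\dot p(x,y)=p(x,y)\Big(\int p(x,w)v(x,w)\,dw-v(x,y)\Big),\qquad\text{so}\quad|\dot p|\le2p .
\]
We next find $\sigma$ with $|\dot\pi_p|\le\sigma\pi_p$. In the reversible case $|\dot d|\le d$ and $|\dot Z|\le Z$, so we can take $\sigma=2$.

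In general, write $(hp)(w)=\int h(x)p(x,w)\,dx$. If $\int h=0$, then $\int hp=0$ and
\begin{equation}\label{eq:doeblin}
\|hp\|_1\le(1-\kappa_p^{-1})\|h\|_1,\qquad |hp|\le\tfrac12\|h\|_1\,\kappa_p\pi_p .
\end{equation}
The first bound follows on replacing $p(x,w)$ by the nonnegative kernel $p(x,w)-\pi_p(w)/\kappa_p$. The second holds because the positive and negative parts of $h$ both have mass $\|h\|_1/2$. For $p'\in E$, iterating the identity $\pi_{p'}-\pi_p=\pi_{p'}(p'-p)+(\pi_{p'}-\pi_p)p$ gives
\[
\pi_{p'}-\pi_p=\sum_{j\ge0}\pi_{p'}(p'-p)p^j ,
\]
where $p^j$ is the $j$-step kernel. By \eqref{eq:doeblin}, $\pi_p$ is therefore differentiable in the supremum norm, with $\dot\pi_p=\sum_{j\ge0}hp^j$ for $h=\pi_p\dot p$. Here $\int h=0$ and $|h|\le2\pi_p$. Summing the bounds \eqref{eq:doeblin} shows that we can take $\sigma=2+\kappa_p^2\le3\kappa_p^2$.

Differentiating $L_p$ and using the Cauchy-Schwarz inequality and \eqref{eq:LG}, we obtain
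\begin{align*}
|\dot L_p(x,y)|&\le2\sqrt{L_p(x,y)}\Big(2\sqrt{G_p(x)}+2\sqrt{G_p(y)}\Big)+\sigma L_p(x,y)\\
&\le(12+2\sigma)\rho_p .
\end{align*}
This is at most $16e^{1/5}\rho<20\rho$ in the reversible case, and at most $18e^{3/5}\kappa^3<35\kappa^3$ in general. Integration along the segment completes the proof.
\end{proof}

\begin{theorem}\label{thm:basin}
Let $q\in E$ and $0<c\le c_0$, and let $r_c$ be the larger root of $r=2cR\,e^{2r}$. Then $r_c>1$, and $f$ has exactly one fixed point $p^*$ in the set
\[
\mathcal B=\{p\in E:\ c\|L_p\|<r_c\}.
\]
It satisfies $c\|L_{p^*}\|\le1/10$. For every $p_0\in\mathcal B$ we have $\|\log(p_n/p^*)\|=O(2^{-n})$. Moreover $q\in\mathcal B$, and for $p_0=q$ we have $\|\log(p_n/p^*)\|\le2^{-n}/5$.
\end{theorem}

\begin{proof}
The function $\phi(r)=2cRe^{2r}$ is increasing and strictly convex, and $\phi(r)\le e^{2r}/20$. Hence $\phi(1/10)<1/10$ and $\phi(1)<1$. It follows that $r_c>1$ and that $\phi(r)<r$ on $[1/10,r_c)$.

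By Theorem~\ref{thm:lip}, $T$ maps $U_{1/10}$ into itself with Lipschitz constant $1/2$, so it has a unique fixed point $u^*$ there. If $1/10<\|u_0\|<r_c$, then $r-\phi(r)$ has a positive minimum on $[1/10,\|u_0\|]$, so $u_n$ enters $U_{1/10}$ after finitely many steps.

Put $p^*=P_{u^*}$. Since $\|\log(P_u/P_{u'})\|\le2\|u-u'\|$, we obtain the rate of convergence, and with it uniqueness in $\mathcal B$. For $p_0=q$, use $c\|L_q\|\le\phi(0)<r_c$ and $p_n=P_{T^n(0)}$.
\end{proof}

Note that $r_c=\frac12\log\frac1{cR}+\frac12\log\log\frac1{cR}+O(1)$ as $cR\to0$. Note also that for $c\le c_0$, global convergence follows once every sequence $\{u_n\}_n$ is known to enter $U_{1/10}$.

\subsection{Bounds for arbitrary reversible priors}

In the rest of this section $X$ is finite and $q$ is reversible. Let $k_*=\min_xK(x,x)$ and $\pi_*=\min_x\pi(x)$, so that $k_*<\pi_*$. The feedback never damps the diagonal, and this bounds all iterates regardless of the start.

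\begin{theorem}\label{thm:lower}
The iteration is globally convergent whenever
\[
0<c<\min\Big\{\frac{k_*}2\log\frac{\pi_*}{k_*},\ \frac{\pi_*}{40}\Big\}.
\]
\end{theorem}

\begin{proof}
For $u\in U$, \eqref{eq:rev} gives $\pi_{P_u}\ge d\ge\max\{k_*,\pi_*e^{-\|u\|}\}$. By \eqref{eq:LG} and \eqref{eq:Gpi}, for every $c>0$,
\begin{equation}\label{eq:apriori}
\|T(u)\|\le\min\{r_1,\chi(\|u\|)\},\qquad r_1=\frac{2c}{k_*},\quad \chi(r)=\frac{2c\,e^r}{\pi_*}.
\end{equation}
The assumption gives $\chi(r_1)<r_1$ and $\chi(1/10)<1/10$. It also gives $c\le c_0$, since $\rho\le1/\pi_*$. If $r_1\le1/10$, then $u_1\in U_{1/10}$. Otherwise $r-\chi(r)$ has a positive minimum on $[1/10,r_1]$ by concavity, and $u_n$ enters $U_{1/10}$ after finitely many steps.
\end{proof}

In the other direction, a point that is weakly connected to the others has small stationary mass. It is then far from them in diffusion distance, which keeps the connection weak.

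\begin{theorem}\label{thm:upper}
Let $x\in X$ satisfy $\eta:=\rho\pi(x)\le1/10$, and let $0<s\le1$. If $c\le c_0$ and
\begin{equation}\label{eq:cond}
c\,e^{-4c\rho}(1-3\eta)\ \ge\ K(x,x)(1+s)^3\log\frac1{s\,q(x,x)},
\end{equation}
then $f$ has a fixed point $p\neq p^*$ with $p(x,x)\ge1/(1+s)$.
\end{theorem}

\begin{proof}
Put $t=s\,q(x,x)\le\eta$, $a=\log(1/t)\ge\log10$ and $r=4c\rho\le1/10$. Let $\mathcal V$ consist of all $u\in U$ such that
\[
u(y,z)\le r,\qquad a\le u(x,y)\le\max\{a,2c/k_*\}\qquad\text{for all }y,z\ne x .
\]
This set is nonempty, compact and convex. We show that $T$ maps it into itself. For $u\in\mathcal V$, $p=P_u$ and $y\neq x$ we have
\begin{gather*}
K(x,x)\le d(x)\le K(x,x)+t\pi(x)=(1+s)K(x,x),\\
d(y)\ge e^{-r}(1-\eta)\pi(y)\ge\tfrac45\pi(y),\qquad Z\ge e^{-r}(1-2\pi(x))\ge e^{-r}(1-2\eta).
\end{gather*}
Insert these bounds, $Z\le 1$ and $K(y,w)\le\rho\pi(y)\pi(w)$ into \eqref{eq:rev}. The ratio $p(y,w)/\pi_p(w)$ is then at most $25\rho/16$ for $w\neq x$, and at most $5s\rho/4$ for $w=x$. Thus $G_p(y)\le2\rho$, and $T(u)(y,z)\le4c\rho=r$ for $y,z\ne x$.

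Next, $p(x,x)\ge1/(1+s)$ and $p(y,x)\le\frac54t\eta\le\eta/8$. Keeping only the term $w=x$ in $L_p(x,y)$ gives
\[
T(u)(x,y)\ge c\,\frac{(1-\eta/4)^2}{(1+s)^2}\cdot\frac{Z}{d(x)}
\ge\frac{c\,e^{-r}(1-3\eta)}{(1+s)^3K(x,x)}\ge a .
\]
The upper bound on $T(u)(x,y)$ follows from \eqref{eq:apriori}. By Brouwer's theorem the continuous map $T$ has a fixed point in $\mathcal V$. Its norm is at least $\log 10$, so it differs from $u^*$.
\end{proof}

For a Gaussian affinity $k(x,y)=e^{-|x-y|^2/\epsilon}$, the two theorems nearly match whatever the bandwidth.

\begin{theorem}\label{thm:gauss}
Let $q$ be the row normalization of a symmetric matrix $k$ with entries in $(0,1]$ and unit diagonal. Let $m=\min_x\sum_yk(x,y)$ and $V=\sum_{x,y}k(x,y)$. If $m\ge100$, then
\[
\frac{\log m}{2V}\le c_*(q)\le(1+o(1))\frac{\log m}{V},
\]
where the upper bound holds as $m\to\infty$, uniformly in $N$ and $k$.
\end{theorem}

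\begin{proof}
Here $K=k/V$, $k_*=1/V$, $\pi_*=m/V$ and $\rho=V/m^2$. Since $\frac12\log m\le m/40$ for $m\ge100$, Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, fix $\zeta>0$ and let $c=(1+\zeta)(\log m)/V$. Let $x$ attain the minimum that defines $m$, and let $s=1/\log m$. Then $\eta=q(x,x)=1/m$ and $c\rho=(1+\zeta)(\log m)/m^2$, so Theorem~\ref{thm:upper} applies once $m$ is large in terms of $\zeta$.
\end{proof}

\subsection{The sharp threshold}

We now assume that for some $\Lambda\ge1$,
\begin{equation}\label{eq:Lambda}
\Lambda^{-1}\le N q(x,y)\le\Lambda\qquad\text{for all }x,y .
\end{equation}
This is the two-sided bound on the prior used in \cite{rk}, taken uniformly in $N$. It holds for diffusion map kernels with a fixed bandwidth on any data in a fixed bounded set.

\begin{theorem}\label{thm:main}
For every $\Lambda\ge1$ there are $A$ and $N_0$ with the following property. Let $q$ be a reversible prior on $N\ge N_0$ points that satisfies \eqref{eq:Lambda}, and put
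\[
\ell_x=\log\frac1{q(x,x)},\qquad
\theta=\min_xK(x,x)\big(\ell_x+\log(3\ell_x)+1\big),\qquad
\varepsilon_N=\frac{\log\log N}{\log N}.
\]
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $0<c\le\theta-A\varepsilon_N/N^2$, then $f$ has a unique fixed point $p^*$, and $\|\log(p_n/p^*)\|=O(2^{-n})$ for every $p_0\in E$.
\item If $\theta+A\varepsilon_N/N^2\le c\le1/(40\rho)$, then $f$ has at least two fixed points.
\end{enumerate}
In particular, $|c_*(q)-\theta|\le A\varepsilon_N/N^2$.
\end{theorem}

\begin{proof}
In this proof, constants in $O(\cdot)$ depend only on $\Lambda$. We first choose $A\ge2\Lambda^2$ large, and then $N_0$ large in terms of $A$ and $\Lambda$. By \eqref{eq:Lambda}, $N\pi$ takes values in $[\Lambda^{-1},\Lambda]$, both $N^2K(x,y)$ and $q(x,y)/\pi(y)$ lie in $[\Lambda^{-2},\Lambda^2]$, and $\ell_x=\log N+O(1)$. Thus $c_0\ge1/(40\Lambda^2)$, while $\theta$ is of order $N^{-2}\log N$.

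For (ii), let $x$ attain the minimum in $\theta$ and take $s=1/(3\ell_x)$. The right side of \eqref{eq:cond} is
\[
K(x,x)\Big(1+\frac1{3\ell_x}\Big)^3\big(\ell_x+\log(3\ell_x)\big)=\theta+O(\varepsilon_N/N^2).
\]
At $c=\theta+A\varepsilon_N/N^2$ the left side is $c(1-O(1/N))$, so \eqref{eq:cond} holds if $A$ is large. The left side increases with $c$ on $[0,c_0]$, and (ii) follows from Theorem~\ref{thm:upper}.

For (i), it suffices to show that every sequence $\{u_n\}_n$ enters $U_{1/10}$. The assumption on $c$ implies that for all $x$,
\[
\frac c{K(x,x)}\le\gamma_x:=\ell_x+\log(3\ell_x)+1-2\varepsilon_N,
\qquad \ell_x\le\gamma_x\le\tfrac65\ell_x\le2\log N .
\]
For $u\in U$ we measure the attachment of $x$ to the other points by
\[
s_u(x)=\frac1{K(x,x)}\sum_{y\ne x}K(x,y)e^{-u(x,y)}>0 .
\]
We claim that if $\|T(u)\|>1/10$, then for every $x$,
\begin{equation}\label{eq:claim}
\log s_{T(u)}(x)\ge\min\{\log s_u(x)+\varepsilon_N,\ \ell_x/3\}.
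\end{equation}
Fix such a $u$, and let $p=P_u$ and $g=cG_p$. For a given $x$ we abbreviate $s=s_u(x)$, $s'=s_{T(u)}(x)$, $\ell=\ell_x$ and $\gamma=\gamma_x$.

\emph{Step 1: the attachment controls $g$.} We have $d(x)=(1+s)K(x,x)$, so \eqref{eq:Gpi} gives $g(x)\le\gamma Z/(1+s)$. Separating the term $w=x$, we also get
\[
G_p(x)=\frac Z{d(x)^2}\sum_w\frac{W(x,w)^2}{d(w)}
\le\frac{Z}{K(x,x)(1+s)^3}+\frac{Zs^2}{k_*}.
\]
Now $(1+s)^{-3}\le1-3s+6s^2$ and $K(x,x)\le\Lambda^4k_*$. With $C=6+\Lambda^4$ we conclude that
\begin{equation}\label{eq:psi}
g(x)\le\gamma Z\psi(s),\qquad \psi(s)=\min\Big\{\frac1{1+s},\ 1-3s+Cs^2\Big\}\in(0,1].
\end{equation}
As this holds for all $x$, we have $1/10<\|T(u)\|\le2\max g\le4Z\log N$. Hence $Z\ge1/(40\log N)$.

\emph{Step 2: a bulk of points attracts $x$.} Let
\[
B=\{y\neq x:\ d(y)\ge N^{-1/2}\pi(y)\},\qquad b=\sum_{y\in B}\pi(y),\qquad \delta=N^{-1/2}\log N .
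\]
Since $d\le\pi$, we have $Z\le b+N^{-1/2}+\Lambda/N$. Therefore
\[
b\ge b_0:=\frac1{50\log N},\qquad g(x)\le\gamma\psi(s)\,b+O(\delta).
\]
For $y\in B$, \eqref{eq:Gpi} gives $g(y)\le c/d(y)=O(\delta)$, so $T(u)(x,y)\le\gamma\psi(s)b+O(\delta)$ by \eqref{eq:LG}. Restricting the sum that defines $s'$ to $B$, and writing $q(x,B)=\sum_{y\in B}q(x,y)$, we find
\[
\log s'\ge\ell+\log q(x,B)-\gamma\psi(s)\,b-O(\delta).
\]

A smaller bulk offers less to attach to, but it also lowers the penalty. To compare the two effects, note that for some $M=M(\Lambda)$,
\[
q(x,B)\ge\max\{1-\Lambda^2(1-b),\ b/\Lambda^2\}\ge b^M .
\]
Indeed, if $b\ge b_1:=1-1/(2\Lambda^2)$, the first entry is at least $e^{-2\Lambda^2(1-b)}\ge b^{2\Lambda^2}$. If $b<b_1$, the second entry is at least $b^M$ as soon as $b_1^{M-1}\le\Lambda^{-2}$.

The function $b\mapsto\ell+M\log b-\gamma\psi(s)b$ is concave, so its minimum on $[b_0,1]$ is attained at an endpoint. Its value at $b_0$ is $\ell-O(\log\log N)$. Consequently
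\begin{equation}\label{eq:scalar}
\log s'\ge\min\{\ell-\gamma\psi(s)-O(\delta),\ \ell/3\}.
\end{equation}

\emph{Step 3: the scalar inequality.} If $s\ge1$, then $\ell-\gamma\psi(s)\ge\ell-\gamma/2\ge2\ell/5$, and \eqref{eq:claim} follows from \eqref{eq:scalar}. If $s<1$, put $\tau=3\ell s$. By the definition of $\gamma$,
\begin{equation}\label{eq:H}
\ell-\gamma\psi(s)-\log s=\gamma(1-\psi(s))-1-\log\tau+2\varepsilon_N .
\end{equation}
For $\tau\ge30$ we use $1-\psi(s)\ge s/2$, which gives $\gamma(1-\psi(s))\ge\tau/6\ge1+\log\tau$. For $\tau<30$ we have $s<10/\ell$, so $1-\psi(s)\ge3\beta s$ with $\beta=1-10C/(3\ell)>0$. This gives
\[
\gamma(1-\psi(s))\ge\beta\tau\ge1+\log(\beta\tau)=1+\log\tau-O(1/\log N).
\]
In both cases \eqref{eq:H} is at least $2\varepsilon_N-O(1/\log N)$. Since $\delta$ and $1/\log N$ are $o(\varepsilon_N)$, the claim \eqref{eq:claim} follows from \eqref{eq:scalar}.

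Suppose finally that some sequence $\{u_n\}_n$ never enters $U_{1/10}$. By \eqref{eq:claim}, for all large $n$ we have $s_{u_n}(x)\ge e^{\ell_x/3}$ for every $x$. Then \eqref{eq:LG} and \eqref{eq:psi} give $\|u_{n+1}\|=O(N^{-1/3}\log N)<1/10$, a contradiction.
\end{proof}

Thus there are two different scales. Convergence from every start ends at $\theta$, which is of order $N^{-2}\log N$, while convergence from $p_0=q$ continues at least up to $1/(40\Lambda^2)$.

\section{Generalizations}

\subsection{The doubly stochastic version with arbitrary feedback}\label{sec:ds}

Let $X$ be finite and let $E_2$ be the set of symmetric matrices in $E$. By Sinkhorn's theorem \cite{sinkhorn}, for each symmetric matrix $J$ with positive entries there is a unique positive vector $a$ such that $a(x)J(x,y)a(y)$ is doubly stochastic. For $q,p\in E_2$, let $\hat f(p)$ be this scaling of $J(x,y)=q(x,y)e^{-cL_p(x,y)}$. This map was introduced in \cite[Section 4.1]{rk}, where it is related to a nonconvex objective. For the uniform probability measure on $X$, that objective simplifies to $F/N$, where
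\[
F(p)=\sum_{x,y}p(x,y)\log\frac{p(x,y)}{q(x,y)}-\frac{2cN}3\tr(p^3).
\]
In this subsection powers are matrix powers, logarithms are entrywise, and $|\cdot|$ is the Frobenius norm. The next theorem covers in particular the doubly stochastic scalings of Gaussian kernels on Euclidean data.

\begin{theorem}\label{thm:ds}
Let $q\in E_2$ be positive semidefinite. For every $c>0$ and every $p_0\in E_2$, the sequence $p_{n+1}=\hat f(p_n)$ satisfies
\begin{equation}\label{eq:descent}
F(p_n)-F(p_{n+1})\ge\tfrac12|p_{n+1}-p_n|^2\qquad(n\ge1),
\end{equation}
and converges to a fixed point of $\hat f$ in $E_2$.
\end{theorem}

\begin{proof}
For $p\in E_2$ we have $\pi_p=1/N$, so
\[
L_p(x,y)=N\big((p^2)(x,x)+(p^2)(y,y)-2(p^2)(x,y)\big).
\]
With $\lambda=2cN$, there are therefore vectors $\xi_n$ such that
\begin{equation}\label{eq:logp}
\log p_{n+1}(x,y)=\log q(x,y)+\lambda\,(p_n^2)(x,y)+\xi_n(x)+\xi_n(y).
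\end{equation}
The matrix $p_n^2$ is positive semidefinite. By the Schur product theorem, so are the entrywise exponential of $\lambda p_n^2$ and its entrywise product with $q$. Hence $p_n$ is positive semidefinite for all $n\ge1$.

The difference $h_n=p_{n+1}-p_n$ lies in the space $\mathcal H$ of symmetric matrices with zero row sums, which is orthogonal to the matrix $\xi_n(x)+\xi_n(y)$. Using \eqref{eq:logp}, we get
\begin{align*}
F(p_n)-F(p_{n+1})&=\sum_{x,y}p_n\log\frac{p_n}{p_{n+1}}+\frac\lambda3\tr\big(p_{n+1}^3-p_n^3-3p_n^2h_n\big)\\
&=\sum_{x,y}p_n\log\frac{p_n}{p_{n+1}}+\frac\lambda3\tr\big((2p_n+p_{n+1})h_n^2\big).
\end{align*}
For $n\ge1$ the trace is nonnegative. The sum is at least $|h_n|^2/2$, because $(t\log t)''\ge1$ on $(0,1]$ and the entries of $h_n$ add up to zero. This proves \eqref{eq:descent}.

Since $0\le L_p\le2N$, the entries of $J$ lie in an interval $[m_1,m_2]\subset(0,\infty)$ that does not depend on $p$. With $S=\sum_xa(x)$, the scaling equations give $a(x)\ge1/(m_2S)$ and $m_1S^2\le N$. Hence all entries of $\hat f(p)$ are at least $m_1^2/(m_2^2N)$, and the iterates stay in a compact subset of $E_2$. In particular, $F(p_n)$ decreases to a finite limit $F_\infty$.

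The function $F$ is real analytic on $E_2$, which is open in an affine space parallel to $\mathcal H$. By \eqref{eq:logp}, its gradient at $p_n$ is the orthogonal projection of $\log p_n-\log p_{n+1}$ onto $\mathcal H$. Thus $|\nabla F(p_n)|=O(|h_n|)$.

The \L ojasiewicz inequality \cite{loj} states that near any point $\bar p$, a real analytic function $F$ satisfies $|F-F(\bar p)|^\vartheta\le C|\nabla F|$ for some $C$ and some $\vartheta\in(0,1)$. The accumulation points of $\{p_n\}_n$ form a compact set on which $F=F_\infty$. Covering it by finitely many such neighborhoods, we find $C$ and $\vartheta$ such that $e_n=F(p_n)-F_\infty$ satisfies $e_n^\vartheta\le C|h_n|$ for all large $n$. If $e_n=0$ for some $n\ge1$, the sequence is eventually constant by \eqref{eq:descent}. Otherwise, by concavity and \eqref{eq:descent},
\[
e_n^{1-\vartheta}-e_{n+1}^{1-\vartheta}\ge(1-\vartheta)\,e_n^{-\vartheta}(e_n-e_{n+1})\ge\frac{1-\vartheta}{2C}|h_n|
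\]
for large $n$. So $\sum_n|h_n|<\infty$, and $p_n$ converges in $E_2$. The scaling vectors are bounded. Passing to the limit in the definition of $\hat f$ along a subsequence shows that the limit is a fixed point.
\end{proof}

\subsection{Priors that are not reversible}

Point-dependent bandwidths lead to priors that need not be reversible. Theorem~\ref{thm:basin} already covers them. On finite sets we can add the following global statements.

\begin{theorem}\label{thm:nonrev}
Let $X$ be finite and $q\in E$. Put $q_*=\min_xq(x,x)$ and $\omega=\max_{x,y}q(x,y)/q(y,x)$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item The iteration is globally convergent if $c\le\min\{c_0,\ q_*\omega^{1-N}/(20N)\}$.
\item If \eqref{eq:Lambda} holds, $N$ is large in terms of $\Lambda$, and $c\le(\log N)/(10\Lambda^4N^2)$, then $f$ has exactly one fixed point.
\end{enumerate}
\end{theorem}

\begin{proof}
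Let $u\in U$, $p=P_u$ and $\nu=\pi_p/D_u$, so that $q_*\nu\le\pi_p\le\nu$. For a nonempty proper subset $B\subset X$, the stationary flows into and out of $B$ agree:
\[
\sum_{x\notin B,\ y\in B}e^{-u(x,y)}\big(\nu(x)q(x,y)-\nu(y)q(y,x)\big)=0 .
\]
Some term is nonnegative, and hence
\begin{equation}\label{eq:cut}
\nu(x)\ge\nu(y)/\omega\qquad\text{for some }x\notin B,\ y\in B .
\end{equation}
Starting from a point with $\nu\ge1/N$ and adding one point at a time, we get $\pi_p\ge q_*\omega^{1-N}/N$. In case (i), \eqref{eq:LG} and \eqref{eq:Gpi} then give $T(U)\subset U_{1/10}$, and Theorem~\ref{thm:basin} applies.

In case (ii) we have $c\le c_0$, since $\rho\le\kappa\le\Lambda^2$. Let $u=T(u)$ and $g=cG_p$, so that $u(x,y)\le g(x)+g(y)$ and $g\le c/\pi_p$. The points $y$ with $\pi_p(y)\ge1/(2N)$ have total mass at least $1/2$ and satisfy $g(y)\le2cN=o(1)$. Using only these points in the stationarity equation, and $p\ge qe^{-u}$, we obtain for all $x$
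\[
\pi_p(x)\ge\frac{e^{-g(x)}}{3\Lambda N},\qquad\text{and so}\qquad g(x)\le3c\Lambda Ne^{g(x)} .
\]
Let $B=\{x:g(x)\le1/20\}$, which is nonempty. The two bounds show that $\pi_p\ge1/(4\Lambda N)$ on $B$, and that $g\ge\frac12\log N$ outside $B$. If $B\neq X$, then \eqref{eq:cut} yields an $x\notin B$ with $\pi_p(x)\ge1/(4\Lambda^4N^2)$. This gives $g(x)\le\frac25\log N$, a contradiction. So $u\in U_{1/10}$, and $u=u^*$.
\end{proof}

\section{Examples}

\subsection{The constant prior on an interval}\label{sec:interval}

Let $X=[0,1]$ and $q\equiv1$, so that $R=1$ and $c_0=1/40$. Let $S=[0,z]$ with $0<z<1$. Let $u(x,y)=a$ if exactly one of $x,y$ lies in $S$, and $u(x,y)=0$ otherwise. With $t=e^{-a}$, the function $D_u$ equals $D_1=z+(1-z)t$ on $S$ and $D_2=1-z+zt$ off $S$. Also $Z=zD_1+(1-z)D_2$.

The kernel $P_u$ is constant on each of the four blocks. The probabilities of moving into $S$ from the two sides differ by $z(1-z)(1-t^2)/(D_1D_2)$, and the two sides have stationary masses $zD_1/Z$ and $(1-z)D_2/Z$. Hence $T(u)$ has the same form as $u$, with $a$ replaced by $c\,\Phi(z,a)$, where
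\[
\Phi(z,a)=\frac{z(1-z)(1-t^2)^2Z^2}{(D_1D_2)^3}.
\]
Fix $a\ge\log10$. Then $\Phi(z,a)\to0$ as $z\to0$. At $z=t$ we have $D_1\le2t$, $D_2\le1$ and $Z\ge(1-t)^2$, so
\[
\Phi(t,a)\ge\frac{(1-t)^5(1-t^2)^2}{8t^2}\ge\frac{e^{2a}}{14}.
\]
By the intermediate value theorem, whenever $ce^{2a}\ge14a$ there is a fixed point $p\in E$ with $c\|L_p\|=a$. For every $c>0$ this holds for all large $a$, so \emph{there are uncountably many fixed points for every $c>0$}. They are piecewise constant, and so they meet the continuity assumptions of \cite[Theorem 3.2]{rk}.

For $c\le1/40$ and $a=r_c+5/2$ we have $ce^{2a}=e^5r_c/2\ge14a$, since $r_c>1$. Thus Theorem~\ref{thm:basin} becomes false if $r_c$ is replaced by $r_c+3$.

\subsection{One group and two distant groups}

For $k\equiv1$ on $N$ points, Theorem~\ref{thm:main} gives
\[
c_*(q)=\frac{\log N+\log\log N+1+\log3+o(1)}{N^2}.
\]
Since $m=N$ and $V=N^2$, the upper bound in Theorem~\ref{thm:gauss} is attained.

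For the lower bound, let $X$ consist of two groups $S$ and $S'$ of sizes $j$ and $j^2$. Let $k=1$ within each group and $k=j^{-4}$ between the groups. This is the Gaussian affinity of two distant groups of repeated points, and $m\sim j$, $V\sim j^4$ as $j\to\infty$.

Consider those $u\in U$ that vanish on $S'\times S'$, are constant on $S\times S'$, and take a common value $a\ge\log(j\log j)$ on pairs of distinct points in $S$. For $x\in S$ we have $Vd(x)\le1+je^{-a}+j^{-2}=1+o(1)$, while $VZ\ge j^4$. For distinct $x,x'\in S$ this gives
\[
L_{P_u}(x,x')=\frac{2(1-e^{-a})^2\,VZ}{(Vd(x))^3}\ge(2-o(1))j^4 .
\]
Fix $\zeta>0$ and let $c=(\frac12+\zeta)(\log m)/V$. The rows of $P_u$ indexed by $S'$ coincide, so by symmetry and the last bound, $T$ preserves this family when $j$ is large. Sequences in the family do not converge to $u^*$, although $c\le c_0$. Hence $c_*(q)=(\frac12+o(1))(\log m)/V$. The constant $1/2$ is therefore optimal, and assumption \eqref{eq:Lambda} cannot be dropped from Theorem~\ref{thm:main}.

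\subsection{A cycle on two points}

Let
\[
q=\frac18\begin{pmatrix}1&7\\7&1\end{pmatrix},\qquad c=\frac49\log7 .
\]
Then $L_q(1,2)=9/4$, so all entries of $f(q)$ equal $1/2$, and $f(f(q))=q$. Here $\rho=7/4$ and $c<2/\rho$. So the range $c\le1/(40\rho)$ in Theorem~\ref{thm:basin} cannot be extended to $c\le2/\rho$, even for $p_0=q$. The maps $f$ and $\hat f$ agree along this cycle, so Theorem~\ref{thm:ds} fails without positive semidefiniteness.

\subsection{Comparison with earlier results and discussion}

The convergence statement of \cite{rk} can be read in two ways. If $c$ may depend on both $q$ and $p_0$, then Theorem~\ref{thm:basin} proves it without continuity assumptions, for all $c\le c_0$ with $c\|L_{p_0}\|<r_c$, and adds a rate. If one value of $c$ is to give the same limit for all starts, then the statement holds on finite sets by Theorem~\ref{thm:nonrev}, and fails on an interval by Section~\ref{sec:interval}. Theorem~\ref{thm:main} connects the two cases, by giving the exact rate at which the admissible range shrinks as the number of points grows. In practice, this is a reason to start large problems from $p_0=q$.

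\section{Future work}

Two questions remain open. For priors that are not reversible, Theorem~\ref{thm:nonrev} gives uniqueness up to the optimal order $N^{-2}\log N$, but its range for convergence from every start may be exponentially small in $N$. We do not know whether this gap is real. We also do not know whether the original iteration \eqref{eq:iter}, like its doubly stochastic version, converges for all $c$ when the prior comes from a positive semidefinite kernel on a finite set.

{\small
\begin{thebibliography}{10}

\bibitem{absil}
P.-A. Absil, R.~Mahony, and B.~Andrews.
\newblock Convergence of the iterates of descent methods for analytic cost functions.
\newblock {\em SIAM Journal on Optimization}, 16(2):531--547, 2005.

\bibitem{berry}
T.~Berry and J.~Harlim.
\newblock Iterated diffusion maps for feature identification.
\newblock {\em arXiv:1509.07707}, 2015.

\bibitem{coifman}
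R.~R. Coifman and S.~Lafon.
\newblock Diffusion maps.
\newblock {\em Applied and Computational Harmonic Analysis}, 21(1):5--30, 2006.

\bibitem{houry}
G.~Houry, J.~Feydy, and F.-X. Vialard.
\newblock Gromov-{W}asserstein at scale, beyond squared norms.
\newblock {\em arXiv:2602.06658}, 2026.

\bibitem{huguet}
G.~Huguet, A.~Tong, B.~Rieck, J.~Huang, M.~Kuchroo, M.~Hirn, G.~Wolf, and S.~Krishnaswamy.
\newblock Time-inhomogeneous diffusion geometry and topology.
\newblock {\em arXiv:2203.14860}, 2022.

\bibitem{loj}
S.~\L ojasiewicz.
\newblock Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels.
\newblock In {\em Les \'Equations aux D\'eriv\'ees Partielles}, pages 87--89. CNRS, Paris, 1963.

\bibitem{marks}
J.~Marks, G.~Rioux, and R.~Passeggeri.
\newblock Averaged mirror descent and dual gradient methods: Convergent algorithms for entropic {G}romov-{W}asserstein problems.
\newblock {\em arXiv:2609.31848}, 2026.

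\bibitem{ng}
A.~Ng, M.~Jordan, and Y.~Weiss.
\newblock On spectral clustering: Analysis and an algorithm.
\newblock {\em Advances in Neural Information Processing Systems}, 14, 2001.

\bibitem{rk}
M.~Ryner and J.~Karlsson.
\newblock Orthogonalization of data via {G}romov-{W}asserstein type feedback for clustering and visualization.
\newblock {\em arXiv:2207.12279}, 2022.

\bibitem{sinkhorn}
R.~Sinkhorn.
\newblock A relationship between arbitrary positive matrices and doubly stochastic matrices.
\newblock {\em Annals of Mathematical Statistics}, 35(2):876--879, 1964.

\bibitem{thiede}
E.~Thiede, B.~Van Koten, and J.~Weare.
\newblock Sharp entrywise perturbation bounds for {M}arkov chains.
\newblock {\em arXiv:1410.1431}, 2014.

\bibitem{yuille}
A.~L. Yuille and A.~Rangarajan.
\newblock The concave-convex procedure.
\newblock {\em Neural Computation}, 15(4):915--936, 2003.

\end{thebibliography}
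}

\end{document}
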